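# Nearly Tight Sample Complexity of Converting Learners of Stochastic Rules to the KL-Divergence

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Abe, Takeuchi and Warmuth showed how to turn a learner of stochastic rules for the quadratic distance into one for the KL-divergence, and asked whether this extends to robust learning. If the given learner reaches every accuracy $\eta$ with $A\eta^{-a}$ examples and the range has $k$ elements, their transformation reaches accuracy $\epsilon$ with $A(4k/\epsilon)^{6a}$ examples. We determine how far this can be improved, in the worst case over classes. For fixed $a\ge1$, small $\epsilon$, and $A$ at least a constant times $(\ln k)/\epsilon$, the optimal sample size is of order $Ak^a\epsilon^{-2a}$. If the new learner must be robust, it is $Ak^{2a-1/2}\epsilon^{-2a}$. If the given learner is also robust and $a\ge2$, it drops to $Ak^{2a-1}\epsilon^{-2a}$. The last two bounds are tight up to factors polylogarithmic in $Ak/\epsilon$, as are our bounds for the variation and Hellinger distances. Learners may use arbitrary hypotheses, and the results on robust learning concern sample size, not running time.

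**key words:** *PAC-learning, stochastic rules, KL-divergence, quadratic distance, robust learning, lower bounds*

## 1. Introduction

We consider the cost of changing the distance measure in the probabilistic PAC models of Kearns and Schapire [12] and Yamanishi [16]. Abe, Takeuchi and Warmuth [1] proved that polynomial learnability with respect to the quadratic, variation or Hellinger distance implies polynomial learnability with respect to the KL-divergence. For a range of size $k$, they run a quadratic learner at accuracy $(\epsilon/4k)^6$ and mix its output with the uniform rule. They observed that the resulting bounds are loose for particular classes. Their first open problem asks what happens in the robust (agnostic) model, where the target need not belong to the class.

Suppose we know only that a class can be learned to every accuracy $\eta$ from $A\eta^{-a}$ examples. Any polynomial sample bound at fixed confidence can be put in this form. How many examples may be needed for KL-divergence $\epsilon$? We prove the following answers.

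| Given learner | KL learning | Robust KL learning |
|---|---|---|
| quadratic | $Ak^a\epsilon^{-2a}$ | $Ak^{2a-1/2}\epsilon^{-2a}$ |
| variation | $A\epsilon^{-a}$ | $Ak^{a-1}\epsilon^{-a}$ |
| (squared) Hellinger | $A\epsilon^{-a}$ | $Ak^{a-1}\epsilon^{-\max\{a,\,2a-2\}}$ |
| robust quadratic, $a\ge2$ | | $Ak^{2a-1}\epsilon^{-2a}$ |

Here $a\ge1$ is fixed, $k\ge2$, $\epsilon\le1/100$, and $A$ is at least a constant times $(\ln k)/\epsilon$. Up to factors polylogarithmic in $Ak/\epsilon$, each entry suffices for every class and is necessary for some finite class, which depends on the parameters. The first entry is tight up to a constant.

For example, a quadratic learner using $A/\eta$ examples always yields a robust KL learner using about $Ak^{3/2}/\epsilon^2$ examples, and neither exponent can be lowered. A robust quadratic learner using $A/\eta^2$ examples yields one using about $Ak^3/\epsilon^4$, which is again optimal. Thus, for sample complexity, the implication proved in [1] does extend to the robust model. Starting from the quadratic distance, robustness leaves the exponent of $1/\epsilon$ unchanged but raises that of $k$.

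The first column is elementary and is proved in Sect. 3. Its upper bounds use familiar comparisons of the KL-divergence with the $\chi^2$ and Hellinger distances (cf. [17]). Our main contribution is the second column.

Qualitative results in this direction follow from the theory of the fat-shattering dimension [3], [12]. Hopkins et al. [10] give a general method for passing from realizable to agnostic learning. Sharp bounds for the log loss are also known in terms of metric entropy [5], [6], [11]. Those bounds take the entropy as given, whereas we must extract it from a learner. The classical way to do so bounds the fat-shattering dimension at scale $\gamma$ by $O(A\gamma^{-2a})$. Used in our argument, it would give $Ak^{2a}\epsilon^{-2a-1}$, which is too large by a factor of $\sqrt k/\epsilon$. A change of exponent like the one in the Hellinger row is known for entropy-based bounds [11], [14].

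In Sect. 4 we bound the entropy by the *information* in the given learner's sample, rather than by its size. This information is in turn bounded by applying the non-robust conversion at every smaller sample size. In Sect. 5 we show that a robust learner saves a further factor of $\sqrt k$ when $a\ge2$. In Sect. 6 we construct the matching classes. The exponent $2a-1/2$ comes from rules that publish an encoding of themselves on labels of very small probability. The encoding barely affects the quadratic distance and helps a non-robust learner greatly, but a target outside the class can withhold it.

## 2. Preliminaries

The domain $X$ is countable and the range is $Y=\{0,\dots,k-1\}$, with $k\ge2$. A stochastic rule $c$ assigns to each $x$ a probability vector $c(x)=(c(y|x))_{y\in Y}$. We write $\mathbf e_y$ for the point mass at $y$, and $\|\cdot\|$ for the Euclidean norm. For a distribution $D$ on $X$, let

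$$d_Q(c,h)=E_D\|c(x)-h(x)\|^2,\qquad d_V(c,h)=E_D\|c(x)-h(x)\|_1,$$

$$d_H(c,h)=E_D\big\|\sqrt{c(x)}-\sqrt{h(x)}\big\|^2,\qquad d_{KL}(c,h)=E_D\sum_yc(y|x)\ln\frac{c(y|x)}{h(y|x)}.$$

The first three are at most 2, and $\sqrt{d_Q}$, $d_V$ and $\sqrt{d_H}$ are pseudometrics. We use the standard inequalities

$$d_H\le d_{KL},\qquad d_H\le d_V\le\sqrt{k\,d_Q}.\tag{1}$$

A learner is any randomized map from samples to stochastic rules. It *learns* a class $C$ to accuracy $\eta$ with respect to $d$ if, for every $D$ and every target $c\in C$, its output $h$ satisfies $d(c,h)\le\eta$ with probability at least $3/4$.

It *robustly learns* $C$ if, for every distribution on $X\times Y$, with probability at least $3/4$ the expected loss of $h$ exceeds the infimum over $C$ by at most $\eta$. The loss is $-\ln h(y|x)$ for $d_{KL}$ and $\|\mathbf e_y-h(x)\|^2$ for $d_Q$. A robust learner is in particular a learner.

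For $A,a\ge1$, we call $C$ *(robustly) $(A,a)$-learnable* if at most $A\eta^{-a}$ examples suffice for each $\eta\in(0,1]$.

Throughout, $0<\epsilon\le1/100$. All constants may depend on $a$. The constant $A_0$ is sufficiently large, and $\kappa$ denotes a sufficiently small positive constant. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\ln(Ak/\epsilon)$. Within proofs they also hide logarithms of the number of points and of the inverse accuracy under discussion.

We need two standard facts on mutual information.

* **(I1)** $I(U;V|Z)$ is at most the expected KL-divergence from the law of $V$ given $(U,Z)$ to any law that depends only on $Z$.
* **(I2)** If an event has probability at least $3/4$ under the joint law of $(U,V)$ and at most $e^{-u}$ under the product of the marginals, then $I(U;V)\ge\frac34u-\ln2$.

For $0<\beta\le1$, put $h^{[\beta]}=(h+\beta)/(1+k\beta)$. This is the Bayesian shift of [1] in a different parametrization.

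**Lemma 2.1:** For all rules $c$ and $h$,

$$d_{KL}(c,h^{[\beta]})\le d_Q(c,h)/\beta+k\beta,\tag{2}$$

$$d_{KL}(c,h^{[\beta]})\le\big(18+8\ln(1/\beta)\big)\big(d_H(c,h)+k\beta\big).\tag{3}$$

**Proof:** Fix $x$ and let $\Phi(u,v)=u\ln(u/v)-u+v$. The divergence at $x$ equals

$$\sum_y\Phi(c_y,h_y+\beta)-k\beta+\ln(1+k\beta)\le\sum_y\Phi(c_y,h_y+\beta).$$

From $\ln t\le t-1$ we get $\Phi(u,v)\le(u-v)^2/v$. Since $\sum_y(c_y-h_y-\beta)^2=\|c-h\|^2+k\beta^2$, this proves (2).

If $u\le4v$, the same bound gives $\Phi\le9(\sqrt u-\sqrt v)^2$. If $u>4v$, then $\Phi\le u\ln(u/v)\le4(\sqrt u-\sqrt v)^2\ln(u/v)$, and in our case $u/v\le1/\beta$. Now (3) follows from $(\sqrt{c_y}-\sqrt{h_y+\beta})^2\le2(\sqrt{c_y}-\sqrt{h_y})^2+2\beta$. □

## 3. The Cost of Equivalence in the Non-robust Model

**Theorem 3.1:** If $C$ is $(A,a)$-learnable with respect to $d_Q$, then $A(4k/\epsilon^2)^a$ examples suffice to learn it to accuracy $\epsilon$ with respect to $d_{KL}$. With $d_V$ or $d_H$ in place of $d_Q$, $\tilde O(A\epsilon^{-a})$ examples suffice. The new learner makes one call to the given learner and shifts its output.

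**Proof:** Use (2) with accuracy $\eta=\epsilon^2/4k$ and $\beta=\epsilon/2k$. For the other distances use (1) and (3) with $\eta=k\beta=\kappa\epsilon/\ln(k/\epsilon)$. □

No more elaborate transformation can do substantially better.

**Theorem 3.2:** Let $A\ge A_0$. There is a finite class that is $(A,a)$-learnable with respect to $d_Q$ and requires $\Omega(Ak^a\epsilon^{-2a})$ examples for accuracy $\epsilon$ with respect to $d_{KL}$. There is also one that is $(A,a)$-learnable with respect to $d_V$ and $d_H$ and requires $\Omega(A\epsilon^{-a})$ examples.

**Proof:** Let $1\le K\le k/2$, $\theta=16\epsilon/K$ and $|X|=N$. For each table $\sigma$ of $NK$ bits, define

$$c_\sigma(x)=(1-K\theta)\mathbf e_0+\theta\sum_{j=0}^{K-1}\mathbf e_{2j+\sigma(x,j)}.\tag{4}$$

We first show that learning this class with respect to $d_{KL}$ takes more than $N/10\theta$ examples. Let $D$ and $\sigma$ be uniform, and let the sample size be $m\le N/10\theta$. From the output $h$, guess that $\sigma(x,j)=1$ exactly when $h(2j+1|x)>\theta/4$.

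Flipping one bit changes the law of the sample by at most $m\theta/N\le0.1$ in total variation. The fraction $W$ of wrong guesses therefore has mean at least $0.45$, so $\Pr[W>1/4]\ge4/15>1/4$. Each wrong guess contributes at least $\theta/4N$ to $d_H$. Hence $d_{KL}\ge K\theta W/4>\epsilon$ whenever $W>1/4$.

Next consider the learner that sets $\hat\sigma(x,j)=1$ exactly when it has seen the example $(x,2j+1)$. Its expected variation distance is at most

$$\sum_{x,j}2\theta D(x)e^{-m\theta D(x)}\le NK/m.$$

Likewise its expected quadratic distance is at most $\theta NK/m$. By Markov's inequality it needs $\lceil4NK/\eta\rceil$ and $\lceil4\theta NK/\eta\rceil$ examples respectively. No examples are needed once $\eta$ reaches the diameter of the class, which is $2K\theta$ for $d_V$ and $2K\theta^2$ for $d_Q$.

For $d_Q$, take $K=\lfloor k/2\rfloor$ and $N=\lfloor\kappa A\theta(K\theta^2)^{-a}\rfloor$. For $d_V$ and $d_H$, take $K=1$ and $N=\lfloor\kappa A\theta^{1-a}\rfloor$. In each case $N\ge1$, the class is $(A,a)$-learnable, and $N/10\theta$ has the stated order. □

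## 4. Sample Complexity Bounds for Robust Learning

**Theorem 4.1:** Let $C$ be $(A,a)$-learnable with respect to $d$, and let $0<\delta\le1/4$. Then $C$ can be robustly learned to accuracy $\epsilon$ with respect to $d_{KL}$, with confidence $1-\delta$, from $\tilde O(M+\epsilon^{-2}\ln(1/\delta))$ examples, where

$$M=\begin{cases}Ak^{2a-1/2}\epsilon^{-2a}&\text{if }d=d_Q,\\ Ak^{a-1}\epsilon^{-a}&\text{if }d=d_V,\\ Ak^{a-1}\epsilon^{-\max\{a,2a-2\}}&\text{if }d=d_H.\end{cases}$$

**Proof of Theorem 4.1:** Put $\beta=\epsilon/k$. We work with a smoothed form of Shtarkov's sum [15]:

$$R_n=\sup_{x_1,\dots,x_n}\ln\sum_{y\in Y^n}\ \sup_{c\in C}\prod_{i=1}^n\big(c(y_i|x_i)+\beta\big).\tag{5}$$

**Lemma 4.1:** There is a learner using $2n$ examples whose excess log loss over $C$, under any distribution and with probability at least $1-\delta$, is at most

$$\max_{n<t\le2n}\frac{R_t}{t}+O\left(\ln\frac k\epsilon\cdot\sqrt{\frac{\ln(1/\delta)}n}\right).$$

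The proof adapts known arguments and is in Appendix A. Given the lemma, it suffices to show that

$$R_n\le O(\ln^2(k/\epsilon))\,\epsilon n+\tilde O(\epsilon M),\tag{6}$$

and then to replace $\epsilon$ by $\kappa\epsilon/\ln^2(k/\epsilon)$. We begin by showing that an accurate estimate of the target can be made from little information.

**Lemma 4.2:** Fix $D$, a finite set $C_0\subseteq C$, and a random target $c\in C_0$. Let $\omega$ be concave and nondecreasing, with $\omega(u)\ge u$ on $[0,1]$. Suppose $d_H\le\omega(d)$ for all pairs in $C_0$. Then for each $\eta\in(0,1]$ there are a sample $Z$ from $D\cdot c$ and an estimate $\hat c(Z)\in C_0$ such that

$$E\,d(c,\hat c)\le\eta,\qquad I(c;Z)\le\tilde O\big(A\eta^{-a}\omega(\eta)\big).$$

**Proof of Lemma 4.2:** For $u\in(0,1]$, run the given learner at accuracy $u$ on $O(\ln(2/u))$ independent samples. With probability at least $1-u$, more than half of the outputs are within $u$ of $c$. Let $\hat c_u$ be a member of $C_0$ within $u$ of more than half of the outputs, or an arbitrary member if there is none. This choice may use $D$, which is fixed. Then $E\,d(c,\hat c_u)\le4u+2u=6u$, and the number of examples is $t(u)=O(Au^{-a}\ln(2/u))$.

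Let $Z_1,Z_2,\dots$ be the examples, and put $\iota_t=I(c;Z_{t+1}|Z_1,\dots,Z_t)$. We always have $\iota_t\le\ln k$. For $t\ge t(u)$, (I1), (3) and the concavity of $\omega$ give

$$\iota_t\le E\,d_{KL}\big(c,\hat c_u^{[u/k]}\big)=O\big(\omega(u)\ln(2k/u)\big).$$

Let $J$ be least with $2^{-J}\le\eta/6$, and let $Z$ consist of $t(2^{-J})$ examples. By the chain rule,

$$I(c;Z)\le t(1)\ln k+\sum_{j=0}^{J-1}t(2^{-j-1})\cdot O\big(\omega(2^{-j})\ln(2k/\eta)\big).$$

The function $u^{-a}\omega(u)$ is nonincreasing and at least 1 on $(0,1]$. Each term is therefore $\tilde O(A\eta^{-a}\omega(\eta))$.

**End of Proof of Lemma 4.2**

Let $\rho_x(c,c')$ denote $\|c(x)-c'(x)\|$, $\|c(x)-c'(x)\|_1$ or $\|\sqrt{c(x)}-\sqrt{c'(x)}\|$, according as $d$ is $d_Q$, $d_V$ or $d_H$.

**Lemma 4.3:** For any $x_1,\dots,x_n$ and $\gamma\in(0,1]$, the class $C$ can be partitioned into at most $e^{H(\gamma)}$ cells, each of $\rho_{x_i}$-diameter at most $\gamma$ for every $i$. In the three cases respectively,

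$$H(\gamma)=\tilde O(A\sqrt k\,\gamma^{1-2a}),\qquad\tilde O(A\gamma^{1-a}),\qquad\tilde O(A\gamma^{2-2a}).$$

**Proof of Lemma 4.3:** We first cover $C$ on average. Fix $D$, and let $C_0\subseteq C$ be finite with pairwise distances $d>4\eta$. Apply Lemma 4.2 to a uniform target in $C_0$. By (1) we may take $\omega(u)=\sqrt{ku}$ for $d_Q$ and $\omega(u)=u$ otherwise. The estimate equals the target with probability at least $3/4$, so (I2) gives $\ln|C_0|=\tilde O(A\eta^{-a}\omega(\eta))$.

A maximal such set is a cover. Put $r=\gamma/48$, and choose $4\eta=r$ for $d_V$ and $4\eta=r^2$ otherwise. For every $D$ we obtain $G_D\subseteq C$ such that each $c\in C$ has some $g\in G_D$ with $E_D\rho_x(c,g)\le r$. Moreover $|G_D|\le e^H$, where $H\ge1$ has the order stated in the lemma.

To make the cover uniform over the $x_i$, we use the minimax and majority argument of Moran and Yehudayoff [13]. Let $\psi_x=\min\{\rho_x,24r\}$. Let $D$ be supported on $\{x_1,\dots,x_n\}$, and let $S$ be the empirical distribution of $s=\lceil96^2H\rceil$ draws from $D$. Every function $x\mapsto\psi_x(c,c')$ lies within $2r$ in $L_1(S)$ of one of the at most $e^{2H}$ functions given by pairs from $G_S$. Symmetrization and the Rademacher bound for finite classes yield

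$$E\sup_{c,c'}\big(E_D\psi_x(c,c')-E_S\psi_x(c,c')\big)\le2\big(2r+24r\sqrt{4H/s}\big)\le5r.$$

So for some $S$, every $c$ has a $g\in G_S$ with $E_D\psi_x(c,g)\le6r$. For this $g$ we have $\Pr_D[\rho_x(c,g)>24r]\le1/4$.

Let $G$ be the union of the sets $G_S$ over all possible $S$, so that $|G|\le n^se^H$. Fix $c$. By the minimax theorem, some distribution on $G$ satisfies $\Pr_g[\rho_{x_i}(c,g)>24r]\le1/4$ for every $i$. By Hoeffding's inequality, there is a tuple of $O(\ln2n)$ members of $G$ such that, at every $x_i$, a strict majority are within $24r$ of $c$.

Group the rules by their tuples. Two rules in one group are within $48r=\gamma$ at every $x_i$. The logarithm of the number of groups is $O(H\ln^22n)$.

**End of Proof of Lemma 4.3**

For $d_Q$ and $d_V$, apply Lemma 4.3 with $\gamma=\beta$. If $c$ and $g$ lie in one cell, then $c(y|x_i)+\beta\le g(y|x_i)+2\beta$ for all $i$ and $y$. Each cell thus contributes at most $(1+2\epsilon)^n$ to the sum in (5), and

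$$R_n\le2\epsilon n+H(\epsilon/k).$$

This proves (6) in these two cases. For $d_H$ the partitions must be used at several scales, which is done in Appendix B. □

## 5. Converting a Robust Learner

A robust learner may be run on targets outside the class. We use this freedom to save a factor of $\sqrt k$.

**Theorem 5.1:** If $a\ge2$ and $C$ is robustly $(A,a)$-learnable with respect to $d_Q$, then the conclusion of Theorem 4.1 holds with $M=Ak^{2a-1}\epsilon^{-2a}$.

**Proof of Theorem 5.1:** We prove (6), in which now $\epsilon M=A\beta^{1-2a}$. Fix $x_1,\dots,x_n$ and apply Lemma 4.3 with $\gamma=\epsilon/\sqrt k$. The logarithm of the number of cells is $\tilde O(Ak^a\epsilon^{1-2a})$, which is $\tilde O(\epsilon M)$. We may therefore restrict attention to one cell. Its $\ell_1$-diameter is at most $\epsilon$ at every $x_i$. Fix a member $g$ of the cell.

A *type* is a pair $(\lambda,p)$ with $\lambda\in\{\beta,2\beta,4\beta,\dots\}$, $p\in\{\lambda/8,\lambda/4,\lambda/2,\dots\}$ and $\lambda,p\le\epsilon$. The number of types is $L=O(\ln^22k)$. We say that $c$ has this type at $(x,y)$ if

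$$c(y|x)\ge g(y|x)+\lambda,\qquad p\le\min\Big\{\epsilon,\ \sum_{y'}\min\{c(y'|x),\lambda/8\}\Big\}<2p.\tag{7}$$

The second condition measures how much probability can be removed from $c(x)$ by taking only a little from each label.

**Lemma 5.1:** Fix a type $(\lambda,p)$ and a set $B\subseteq\{1,\dots,n\}$. Let $\mathcal Y\subseteq Y^B$ consist of the sequences $y$ for which a single rule in the cell has this type at $(x_i,y_i)$ for all $i\in B$. Then

$$|\mathcal Y|\le(16\epsilon/\lambda)^{|B|}\exp\big(\tilde O(A\beta^{1-2a})\big).$$

**Proof of Lemma 5.1:** Assume $\mathcal Y$ is nonempty, and put $\ell=16\epsilon/\lambda$. We first pass to a spread subfamily, as in work on sunflowers [4]. Choose $T\subseteq B$ and values on $T$ so as to maximize $\ell^{|T|}$ times the number of members of $\mathcal Y$ taking those values. Let $W$ be uniform on these members, and put $F=B\setminus T$ and $f=|F|$. Maximality gives $|\mathcal Y|\le\ell^{|B|}k^f$ and

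$$\Pr[W_S=y_S]\le\ell^{-|S|}\quad\text{for all }S\subseteq F\text{ and }y_S\in Y^S.\tag{8}$$

It remains to show that $f=\tilde O(A\beta^{1-2a})$. We may assume $f\ge1$.

Let $c$ be a rule witnessing $W\in\mathcal Y$, chosen as a function of $W$. For $i\in F$, let $t_i$ be the vector $(\min\{c(y|x_i),\lambda/8\})_y$ scaled down to have sum $p$. Then $\|t_i\|^2\le p\lambda/8$, and

$$P_i=c(x_i)-t_i+p\,\mathbf e_{W_i}$$

is a probability vector. Run the robust learner at accuracy $\eta=p\lambda/4$ on examples $(x_i,y)$, where $i$ is uniform in $F$ and $y\sim P_i$. Call its output $h$. We bound $I(W;h)$ from both sides.

*Lower bound.* Put $z_i=c(x_i)-h(x_i)$ and

$$w_i(y)=\min\big\{12p,\ \big(h(y|x_i)-g(y|x_i)-\lambda/4\big)_+\big\}.$$

We claim that

$$\tfrac14z_i(W_i)^2+2p\,z_i(W_i)\ge2p\big(\tfrac34\lambda-w_i(W_i)\big).$$

If $w_i(W_i)<12p$, this follows from the first condition in (7). Otherwise the left side is at least $-4p^2$, while the right side is at most $-12p^2$ because $\lambda\le8p$.

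Combining the claim with $2\langle t_i,z_i\rangle\le\frac12\|z_i\|^2+2\|t_i\|^2$, we bound the excess loss of $h$ over $c$ at index $i$:

$$\|z_i\|^2+2p\,z_i(W_i)-2\langle t_i,z_i\rangle\ \ge\ \tfrac14\|z_i\|^2+\tfrac54p\lambda-2p\,w_i(W_i).$$

With probability at least $3/4$ the average excess is at most $p\lambda/4$. In that event,

$$\sum_{i\in F}w_i(W_i)\ge\frac{f\lambda}2+\sum_{i\in F}\frac{\|z_i\|^2}{8p}.$$

On the other hand, $|u|-\lambda/4\le u^2/\lambda$ for all real $u$. Hence

$$\|w_i\|_1\le\|c(x_i)-g(x_i)\|_1+\|z_i\|^2/\lambda\le\epsilon+\|z_i\|^2/\lambda.$$

Since $p\le\epsilon$, this gives $2\|w_i\|_1/\ell\le\lambda/8+\|z_i\|^2/8p$. So with probability at least $3/4$,

$$\Gamma(W,h):=\frac1{12p}\sum_{i\in F}\Big(w_i(W_i)-\frac{2\|w_i\|_1}\ell\Big)\ge\frac{f\lambda}{32p}.$$

Now hold $h$ fixed and draw $W$ independently. The $w_i$ are then fixed. Use $e^u\le1+2u$ on $[0,1]$, expand the product and apply (8):

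$$E\exp\Big(\sum_i\frac{w_i(W_i)}{12p}\Big)\le\prod_i\Big(1+\frac{2\|w_i\|_1}{12p\,\ell}\Big).$$

Thus $Ee^\Gamma\le1$ under the product of the marginals. By Markov's inequality and (I2),

$$I(W;h)\ge\frac{3f\lambda}{128p}-\ln2.\tag{9}$$

*Upper bound.* Let $C_0$ be the set of possible values of $c$, and let $D$ be the law of $x_i$. We show that for pairs in $C_0$,

$$d_H\le12\,d_Q/\lambda+5p.\tag{10}$$

Fix $c,c'\in C_0$ and $i\in F$. Write $z=c(x_i)-c'(x_i)$, $s=\lambda/8$ and $\mu=\sum_y\min\{c(y|x_i),s\}$. If $\epsilon<2p$, the Hellinger term at $x_i$ is at most $\|z\|_1<2p$.

Otherwise $\mu<2p$ by (7). At most $\mu/s$ labels have $c(y|x_i)\ge s$, and they contribute at most $\|z\|^2/s$. The remaining labels have total probability at most $\mu$ under $c$. Since the coordinates of $z$ sum to zero, they have total probability at most $\mu+\sqrt{\mu/s}\,\|z\|$ under $c'$. The whole term is therefore at most $\frac32\|z\|^2/s+\frac52\mu$, which proves (10).

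Apply Lemma 4.2 with $\omega(u)=12u/\lambda+5p$. It gives a sample $Z$ from $D\cdot c$, drawn independently of the learner's sample given $W$, and an estimate $\hat c$ such that

$$I(W;Z)=\tilde O(A\eta^{-a}p),\qquad E\,d_H(c,\hat c)\le8p.$$

Since $\|P_i-c(x_i)\|_1\le2p$, the expected squared Hellinger distance between $P_i$ and $\hat c(x_i)$ is at most $20p$. By (I1) and (3), applied to $\hat c^{[p/k]}$, each of the learner's examples adds $\tilde O(p)$ information about $W$ beyond $Z$. This holds even if the index $i$ is revealed. There are at most $A\eta^{-a}$ such examples, so

$$I(W;h)=\tilde O(Ap^{1-a}\lambda^{-a}).$$

Comparing with (9), we get $f=\tilde O(Ap^{2-a}\lambda^{-1-a})$. Since $a\ge2$, $p\ge\lambda/8$ and $\lambda\ge\beta$, this is $\tilde O(A\beta^{1-2a})$.

**End of Proof of Lemma 5.1**

For every $c$ in the cell,

$$c(y|x_i)+\beta\le g(y|x_i)+2\beta+\sum_{(\lambda,p)}2\lambda\cdot\mathbf 1[c\text{ has type }(\lambda,p)\text{ at }(x_i,y)].$$

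Multiply over $i$ and expand. Each term assigns to every index either a type or the factor $g+2\beta$. Take the supremum over $c$ separately for each term and each type, sum over $y\in Y^n$, and apply Lemma 5.1. The cell contributes at most

$$(1+2\epsilon+32L\epsilon)^n\exp\big(L\cdot\tilde O(A\beta^{1-2a})\big)$$

to the sum in (5). This proves (6). □

## 6. Lower Bounds for Robust Learning

**Theorem 6.1:** Let $A\ge A_0\ln(k/\epsilon)$. In each of the following cases there is a finite class with the stated property, for which robust learning to accuracy $\epsilon$ with respect to $d_{KL}$ requires $\tilde\Omega(M)$ examples.

* **(a)** It is $(A,a)$-learnable for $d_V$, and $M=Ak^{a-1}\epsilon^{-a}$.
* **(b)** It is $(A,a)$-learnable for $d_H$, and $M=Ak^{a-1}\epsilon^{-\max\{a,2a-2\}}$.
* **(c)** It is $(A,a)$-learnable for $d_Q$, and $M=Ak^{2a-1/2}\epsilon^{-2a}$.
* **(d)** For $a\ge2$, it is robustly $(A,a)$-learnable for $d_Q$, and $M=Ak^{2a-1}\epsilon^{-2a}$.

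**Proof of Theorem 6.1:** Let $b=\lceil(2a+5)\log_2(Ak/\epsilon)\rceil$, so that $b\ge8$. Let $X$ be a subset of size $\lfloor2^b/k\rfloor$ of the field $\mathbf F$ with $2^b$ elements.

Each construction uses a set $Y_0\subseteq Y$ whose size $K\ge2$ is a power of two, and a map $\pi:\mathbf F\to Y_0$ with fibers of equal size. Rules are indexed by the polynomials $\phi$ over $\mathbf F$ of degree less than $N$. Write

$$f_\phi(x)=\pi(\phi(x)),\qquad p=8\epsilon,\qquad\theta=p/K.$$

By the assumption on $A$, every choice of $N$ below satisfies $4\le N\le A(k/\epsilon)^{2a}$. In particular $|X|\ge40NK^2/\epsilon^2$. We also note that $\ln(8\cdot2^{bN})\le bN$. In the lower bounds, $\phi$ and $x$ are uniform.

**Lemma 6.1:** Suppose $h$ is computed from the values of $f_\phi$ at no more than $N-2$ points, where the points and all other randomness are independent of $\phi$. Then with probability at least $0.9$,

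$$E_x\Big[K\,h(f_\phi(x)|x)-\sum_{y\in Y_0}h(y|x)\Big]\le\epsilon.\tag{11}$$

**Proof of Lemma 6.1:** The observed points contribute at most $NK/|X|\le\epsilon/2$. Given the observations, the values of $f_\phi$ elsewhere are uniform and pairwise independent. Their contribution has mean zero and variance at most $K^2/|X|$. Chebyshev's inequality completes the proof.

**End of Proof of Lemma 6.1**

**Lemma 6.2:** Let $0\notin Y_0$. Suppose that $c_\phi(f_\phi(x)|x)\ge\theta$ and $c_\phi(0|x)\ge1-p/2$ for all $\phi$ and $x$. Then robustly learning $\{c_\phi\}$ to accuracy $\epsilon$ with respect to $d_{KL}$ requires more than $N/64\epsilon$ examples.

**Proof of Lemma 6.2:** Use the target $(1-p)\mathbf e_0+p\,\mathbf e_{f_\phi(x)}$. Among at most $N/8p$ examples, no more than $N-2$ have nonzero labels with probability at least $3/4$. So (11) holds with probability greater than $1/2$.

At a point $x$, with $y^*=f_\phi(x)$, the excess loss of $h$ over $c_\phi$ is at least

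$$(1-p)\ln\frac{1-p/2}{h(0|x)}+p\ln\frac\theta{h(y^*|x)}.$$

Apply $\ln u\ge1-1/u$ to $u=1-p/2$, to $u=1/h(0|x)$, and to $u=\theta/((1-p)h(y^*|x))$. The excess is then at least

$$\frac p2+p\ln(1-p)-(1-p)\Big[K\,h(y^*|x)-\sum_{y\in Y_0}h(y|x)\Big].$$

Under (11) its average is at least $p/2-2p^2-\epsilon$, which exceeds $\epsilon$.

**End of Proof of Lemma 6.2**

*Case (a).* For $k=2$ use Theorem 3.2. Otherwise let $K$ be the largest power of two below $k$, let $Y_0=\{1,\dots,K\}$, and set

$$c_\phi(x)=(1-\theta)\mathbf e_0+\theta\,\mathbf e_{f_\phi(x)}.\tag{12}$$

The $d_V$-diameter is at most $2\theta$. A rule at distance more than $\eta$ from the target assigns probability zero to a random example with probability at least $\eta/2$. So it suffices to draw $\lceil2bN/\eta\rceil$ examples and output any rule of positive likelihood. The class is $(A,a)$-learnable for $N=\lfloor\kappa A\theta^{1-a}/b\rfloor$, and Lemma 6.2 gives the bound.

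*Case (b).* By (1) and case (a), it remains to obtain the bound $A(k/\epsilon^2)^{a-1}$. Let $K$ be the largest power of two not exceeding $k$, let $\mathbf u$ be uniform on $Y_0$, and set

$$c_\phi(x)=(1-\theta)\mathbf u+\theta\,\mathbf e_{f_\phi(x)}.$$

The $d_H$-diameter is at most $K\theta^2=p^2/K$. Consider a rule at distance more than $\eta$ from the target. By Markov's inequality for the square root of the likelihood ratio, its likelihood on $m$ examples reaches that of the target with probability at most $(1-\eta/2)^m$. So maximum likelihood needs $\lceil2bN/\eta\rceil$ examples, and we may take $N=\lfloor\kappa A(K/p^2)^{a-1}/b\rfloor$.

Give a robust learner at most $N-2$ examples from the target $\mathbf e_{f_\phi(x)}$. We have $c_\phi(f_\phi(x)|x)\ge(1+p/2)/K$. Under (11), the excess loss is therefore at least

$$\ln(1+p/2)-E_x\ln\big(Kh(f_\phi(x)|x)\big)\ge\ln(1+4\epsilon)-\epsilon>\epsilon.$$

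*Case (c).* If $k<7b$, then powers of $k$ are logarithmic factors, and Theorem 3.2 suffices. Otherwise let $K$ be the largest power of two with $3K+1\le k$. Then $K\ge k/6\ge b\ge8$. Besides $0$ and $Y_0=\{1,\dots,K\}$, we use $2K$ labels named $(j,0)$ and $(j,1)$, for $1\le j\le K$.

We let each rule publish a codeword for $\phi$ on these labels. The idea of letting a concept reveal a codeword for its own description is due to Decatur, Goldreich and Ron [7], who used it for a computational separation.

Put $J=\lfloor K/b\rfloor\ge K/2b$. Assign to the points $x\in X$ disjoint blocks of $J$ field elements. Let $\sigma_\phi(x)\in\{0,1\}^K$ list in binary the values of $\phi$ on the block of $x$, padded with zeros. With $\tau=\theta/\sqrt K$, set

$$c_\phi(x)=(1-\theta-K\tau)\mathbf e_0+\theta\,\mathbf e_{f_\phi(x)}+\tau\sum_{j=1}^K\mathbf e_{(j,\sigma_\phi(x)_j)}.$$

Since $\theta+K\tau=p(1/K+1/\sqrt K)\le p/2$, Lemma 6.2 applies. The $d_Q$-diameter is at most $2\theta^2+2K\tau^2=4\theta^2$.

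The quadratic learner draws $m$ examples from $D\cdot c_\phi$ and outputs any $c_{\phi'}$ of positive likelihood. Let $\Delta(x)$ be the Hamming distance between $\sigma_\phi(x)$ and $\sigma_{\phi'}(x)$. By union bounds, each of the following holds with probability at least $7/8$.

1. Every $\phi'$ of positive likelihood satisfies $\tau E_D\Delta\le bN/m$. Indeed, one example eliminates $\phi'$ with probability at least $\tau E_D\Delta$.
2. Every $x$ with $D(x)\ge b/(\theta m)$ appears with the label $f_\phi(x)$. Indeed, this fails with probability at most $2^be^{-b}$.

Assume both, and let $\phi'\ne\phi$. The two polynomials agree at fewer than $N$ points, so $\Delta(x)\ge J/2$ for all but at most $2N/J$ points $x$. If $f_\phi$ and $f_{\phi'}$ differ at one of these exceptional points, then that point has probability less than $b/(\theta m)$. Hence

$$\Pr_D[f_\phi\ne f_{\phi'}]\le\frac2JE_D\Delta+\frac{2N}J\cdot\frac b{\theta m}.$$

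Using $\theta^2=K\tau^2$ and $J\ge K/2b$, we obtain

$$d_Q(c_\phi,c_{\phi'})=2\tau^2E_D\Delta+2\theta^2\Pr_D[f_\phi\ne f_{\phi'}]\le\frac{18\,\tau b^2N}m.$$

Examples are needed only when $\eta<4\theta^2$. The class is therefore $(A,a)$-learnable for

$$N=\left\lfloor\frac{\kappa A\theta^{2-2a}}{\tau b^2}\right\rfloor=\left\lfloor\frac{\kappa A\sqrt K\,\theta^{1-2a}}{b^2}\right\rfloor.$$

Lemma 6.2 now gives $\tilde\Omega(Ak^{2a-1/2}\epsilon^{-2a})$.

*Case (d).* We need a robust quadratic learner for classes like (12).

**Lemma 6.3:** Let $a\ge2$, $A\ge A_0$ and $\theta\le1/4$. Let $C$ be a finite class of rules of the form $(1-\theta)\mathbf e_0+\theta\,\mathbf e_{f(x)}$, with $f:X\to Y$. If $\ln|C|\le\kappa A\theta^{1-2a}$, then $C$ is robustly $(A,a)$-learnable with respect to $d_Q$.

**Proof of Lemma 6.3:** Measure a rule by its *gain*, the loss of the constant rule $\mathbf e_0$ minus its own loss. For $y'\ne0$, the prediction $(1-t)\mathbf e_0+t\,\mathbf e_{y'}$ gains

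$$2t\big(\mathbf 1[y=y']+\mathbf 1[y\ne0]\big)-2t^2$$

on the label $y$. With $\nu=\Pr[y\ne0]$, every member of $C$ thus has expected gain at most $4\theta\nu$. If $\eta\ge4\theta$, output $\mathbf e_0$.

Otherwise use $O(1/\theta)$ examples to assert either $\nu\ge8\theta$ or $\nu\le16\theta$, correctly with probability at least $7/8$. In the first case output $(1-4\theta)\mathbf e_0+4\theta\,\mathbf e_1$. Its expected gain is at least $8\theta\nu-32\theta^2\ge4\theta\nu$.

In the second case $\mathbf e_0$ suffices if $\eta\ge64\theta^2$. For smaller $\eta$, maximize the empirical gain over $C$ on a fresh sample. Each gain is at most $4\theta$ in absolute value and has second moment $O(\theta^3)$. By Bernstein's inequality, $O(\theta^3\eta^{-2}\ln(16|C|))$ examples suffice with probability $7/8$. Since $a\ge2$ and $\eta<64\theta^2$, the total is at most $A\eta^{-a}$.

**End of Proof of Lemma 6.3**

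For $k\ge3$, take the class (12) with $N=\lfloor\kappa A\theta^{1-2a}/b\rfloor$ and apply Lemmas 6.2 and 6.3. For $k=2$, take the class (4) with $K=1$, $\theta=16\epsilon$ and $N=\lfloor\kappa A\theta^{1-2a}\rfloor$. Lemma 6.3 applies to it, and we showed in Sect. 3 that it requires more than $N/10\theta$ examples. □

## 7. Concluding Remarks

We close with three questions that our arguments do not settle. First, what is the optimal exponent of $k$ when the given quadratic learner is robust and $1\le a<2$? The upper bound of Theorem 4.1 applies, but we have no matching example. Second, which logarithmic factors are necessary? Third, the learner of Lemma 4.1 sums over all label sequences, so our results do not address the polynomial-time form of the question in [1]. For which classes can the sample sizes found here be attained efficiently?

## Appendix A: Proof of Lemma 4.1

We combine Shtarkov's distribution with the forward and backward martingale argument of [2], which was applied to agnostic learning in [8].

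For points $x_1,\dots,x_t$, let $q$ be the distribution on $Y^t$ proportional to the summand in (5). Changing one label changes $q$ by a factor of at most $(1+\beta)/\beta$. So every conditional probability of one label, given any of the others, is at least $\beta/2k$.

Given a sample $S$ of size $t-1$ and a point $x$, form $q$ with $x_t=x$ and order the $t$ positions at random. Let $h_S(y|x)$ be the average, over orders, of the $q$-probability that $y_t=y$ given the labels at the positions preceding $t$. This rule does not depend on the order of $S$. For any sample $S$ of size $t$ and any $c\in C$, Jensen's inequality and the chain rule give

$$\sum_{i=1}^t-\ln h_{S\setminus i}(y_i|x_i)\le-\ln q(y_1,\dots,y_t)\le R_t-\sum_{i=1}^t\ln\big(c(y_i|x_i)+\beta\big).\tag{13}$$

Draw $2n$ examples, and let $h_t$ be the rule built from the first $t-1$ of them. Output the average of $h_{n+1},\dots,h_{2n}$. Fix $c\in C$ whose expected loss is within $1/n$ of the infimum, which we may assume is finite. Put

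$$U_t=\ln\frac{c(y_t|x_t)+\beta}{h_t(y_t|x_t)},\qquad\text{so that}\quad|U_t|\le\ln(4k/\beta).$$

Condition on the multiset of the first $t$ examples and on all later examples. By (13), the conditional mean of $U_t$ is at most $R_t/t$. These conditionings form a filtration as $t$ decreases, and $U_t$ is determined at stage $t-1$. By Azuma's inequality, with probability $1-\delta/2$ the average of $U_{n+1},\dots,U_{2n}$ obeys the bound in the lemma.

Now condition on the first $t-1$ examples instead. The conditional mean of $U_t$ is then at least the excess loss of $h_t$ over $c$. A second use of Azuma's inequality transfers the bound to the average of these excess losses. Convexity of the log loss completes the proof. □

## Appendix B: Proof of (6) for the Hellinger Distance

We use chaining for the log loss [9], applied to square roots as in [11]. Each chain is stopped at a depth that depends on the label.

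Put $\alpha=\sqrt\beta$, and let $J$ be least with $4^{-J}\le\epsilon$. Represent a rule $c$ by the array $v(i,y)=\sqrt{c(y|x_i)+\beta}$. Then $v\ge\alpha$ and $\sum_yv(i,y)^2=1+\epsilon$. Each entry is a 1-Lipschitz function of $\sqrt{c(y|x_i)}$. For $0\le j\le J$, Lemma 4.3 therefore gives an approximation $v_j$ of the same form, with $|v-v_j|\le2^{-j}\alpha$. It ranges over at most $e^{H_j}$ arrays, where

$$H_j=\tilde O\big(A(4^jk/\epsilon)^{a-1}\big).$$

Fix a value $g$ of $v_0$, and draw the labels $y_i$ independently with probabilities $g(i,y)^2/(1+\epsilon)$. Since $u\le e^{u-1}$, the rules with $v_0=g$ contribute at most

$$(1+\epsilon)^n\,E\sup_v\exp\Big(2\sum_i\frac{v-g}g(i,y_i)\Big)\tag{14}$$

to the sum in (5). By the Cauchy–Schwarz inequality, each summand in the exponent has mean at most zero. Define

$$\xi_j=\frac{v_j-v_{j-1}}g\,\mathbf 1[g\ge2^j\alpha]\quad(1\le j\le J),\qquad\zeta=\frac{2^{-J}\alpha}g+\frac{2\alpha^2}{g^2}.$$

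The sum $\sum_j\xi_j$ telescopes up to level $\min\{J,\lfloor\log_2(g/\alpha)\rfloor\}$. It therefore differs from $(v-g)/g$ by at most $\zeta$. At each $i$, using $|v_j-v_{j-1}|\le3\cdot2^{-j}\alpha$ and $\sum_yg(i,y)\le\sqrt{2k}$, we have

$$|\xi_j|\le3\cdot4^{-j},\qquad E\xi_j^2\le9\epsilon4^{-j},\qquad0\le\zeta\le3,\qquad E\zeta\le4\epsilon.\tag{15}$$

Put $V_0=\sum_i\zeta(i,y_i)$. For $j\ge1$, put $V_j=\max_v\sum_i(\xi_j(i,y_i)-E\xi_j(i,y_i))$, a maximum over at most $e^{H_j+H_{j-1}}$ choices. Subtracting the nonpositive means shows that the exponent in (14) is at most $8\epsilon n+2\sum_{j=0}^JV_j$.

Let $\lambda_j=2\cdot4^j$, so that $\sum_j1/\lambda_j<1$. By Hölder's inequality,

$$\ln E\exp\Big(2\sum_jV_j\Big)\le\sum_j\lambda_j^{-1}\ln E\exp(2\lambda_jV_j).$$

By (15), every summand of $2\lambda_jV_j$ is at most 24 in absolute value. On this range $e^u\le1+u+O(u^2)$. The term $j=0$ is thus $O(\epsilon n)$. For $j\ge1$, bounding the maximum by a sum gives

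$$\lambda_j^{-1}\ln E\exp(2\lambda_jV_j)\le4^{-j}(H_j+H_{j-1})+O(\epsilon n).$$

Summing over $j$ and over the $e^{H_0}$ choices of $g$, we obtain

$$R_n\le O(J\epsilon n)+O\Big(\sum_{j=0}^J4^{-j}H_j\Big)\le O(J\epsilon n)+\tilde O\Big(A(k/\epsilon)^{a-1}\max\{1,\epsilon^{2-a}\}\Big).$$

The last term is $\tilde O(\epsilon M)$, as required. □
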